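# The Approximation Threshold of Robust VPN Provisioning under Budgeted Traffic Uncertainty

Claude

*Autonomous unpublished manuscript*

We study the provisioning of a Virtual Private Network (VPN) in an undirected graph when each of $k$ demands follows a single path and at most $\Gamma$ demands exceed their nominal values at the same time. Altın, Amaldi, Belotti, and Pınar proved that this problem is NP-hard. We determine its approximation threshold. If no deviation exceeds $\rho$ times the corresponding nominal demand, shortest-path routing is within a factor $1+\rho$ of the optimum. We prove that, for every fixed rational $\rho>0$ and every fixed $\Gamma\ge1$, achieving any smaller constant factor is NP-hard. In the original model, where $\rho=1$, the threshold is therefore exactly 2 unless P = NP. The same construction shows that the compact mixed-integer formulation of the problem has integrality gap exactly $1+\rho$. The hardness persists for budgets as large as $k^{1-\eta}$, for any fixed $\eta>0$. In contrast, when $\Gamma$ is at least a fixed fraction of $k$, we give a polynomial-time approximation scheme for arbitrary nominal demands and deviations.

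**Keywords:** virtual private networks; robust optimization; budgeted uncertainty; hardness of approximation; integrality gap; approximation schemes

## 1. INTRODUCTION

The operator of a Virtual Private Network (VPN) must fix routes and reserve link capacities before the traffic is known. Reserving the peak value of every demand is safe but wasteful, because the peaks seldom coincide. Altın, Amaldi, Belotti, and Pınar [2] modeled this by means of the budgeted uncertainty of Bertsimas and Sim [5], and called the resulting problem *Rob-G*.

An instance consists of a connected undirected graph $G=(V,E)$ with unit reservation costs $c_e\ge0$, a positive integer budget $\Gamma$, and $k$ demands. Demand $i$ has terminals $s_i,t_i$, a nominal value $d'_i\ge0$, and a deviation $\hat d_i\ge0$. Terminal pairs without traffic are not counted, so $d'_i+\hat d_i>0$. One path must be chosen for each demand. The reserved capacities must suffice whenever at most $\Gamma$ demands take their peak values $d'_i+\hat d_i$ and the others take their nominal values. The total reservation cost is to be minimized.

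We call an instance *$\rho$-bounded* if $\hat d_i\le\rho d'_i$ for all $i$. In the model of [2], demand $i$ ranges over a nonnegative interval $[d'_i-\hat d_i,\,d'_i+\hat d_i]$, which corresponds to $\rho=1$.

The known results closest to this article are the following, with $n=|V|$:

- *Rob-G* is NP-hard, already for $\Gamma=1$ and unit costs, and it has a compact mixed-integer formulation [2]. By contrast, provisioning under the symmetric hose model, also studied in [2], is solvable in polynomial time [12].
- Single-path robust network design over a general uncertainty polytope has an $O(\log n)$-approximation (see [11]). It is hard to approximate within $\log^{1/4-\varepsilon}n$ unless $\mathrm{NP}\subseteq\mathrm{ZPTIME}(n^{\mathrm{polylog}\,n})$ [15].
- With identical demands, *Rob-G* is a uniform buy-at-bulk problem. Andrews [3] proved the lower bound for uniform buy-at-bulk from which that of [15] is derived. His cost function varies with the instance size, so the bound gives no threshold for fixed $\rho$. An $O(\log k)$-approximation is known even for nonuniform buy-at-bulk [10].
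- With zero nominal demands and identical deviations, *Rob-G* is multicommodity rent-or-buy, which has a constant-factor approximation [14]. In the single-sink case there is an approximation scheme when the number of clients is at most a constant times the buying factor, which here is $\Gamma$ [7].

Routing every demand on a shortest path ignores $\Gamma$ altogether, and is easily seen to be a $(1+\rho)$-approximation on $\rho$-bounded instances (cf. Proposition 1). We know of no earlier explicit inapproximability factor for fixed $\rho$.

Our main result strengthens the NP-hardness theorem of [2, Proposition 3] to a tight bound. For every fixed rational $\rho>0$ and every fixed $\Gamma$, no polynomial-time algorithm achieves a constant factor smaller than $1+\rho$, unless P = NP (cf. Proposition 2). The reduction is deterministic, and its instances have identical demands, unit costs, and maximum degree three. The bound also holds on instances with $\Gamma\ge k^{1-\eta}$, for any fixed $\eta>0$. Two further results follow from the construction. For fixed $\rho$ and $\Gamma$, the formulation of [2, Proposition 2] has integrality gap exactly $1+\rho$ (cf. Proposition 3). Shortest-path routing is also optimal, in the same sense, for unit demands under every fixed concave cost function with positive asymptotic slope (cf. Proposition 4).

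The picture changes when the budget is proportional to the number of demands, as in the experiments of [2], where $\Gamma$ is 15% of the number of terminal pairs. For every fixed $\gamma>0$, we give a polynomial-time approximation scheme for instances with $\Gamma\ge\gamma k$, with no restriction on nominal values or deviations (cf. Proposition 5). The exponent of its running time is very large, so its interest is theoretical.

Section 2 recalls the formulation and the shortest-path bound. Section 3 contains the reduction and its consequences, and Section 4 the approximation scheme. Section 5 lists some open questions.

## 2. THE ROBUST PROVISIONING MODEL

### 2.1. Routings and the Compact Formulation

All data are rational and all paths are simple. We write $[m]=\{1,\dots,m\}$, and $c(F)$ for the total cost of an edge set $F$. A *routing* consists of an $s_i$–$t_i$ path $P_i$ for each $i\in[k]$. Let $I_e=\{i:e\in P_i\}$. For $I\subseteq[k]$, let $\mathrm{top}_\Gamma(I)$ be the sum of the $\Gamma$ largest deviations in $I$, or of all of them if $|I|\le\Gamma$. The cost of the routing is

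$$\sum_{e\in E}c_e\Big(\sum_{i\in I_e}d'_i+\mathrm{top}_\Gamma(I_e)\Big), \tag{1}$$

and OPT denotes its minimum. As in [2, 5], we use the identity

$$\mathrm{top}_\Gamma(I)=\min_{\theta\ge0}\Big\{\Gamma\theta+\sum_{i\in I}(\hat d_i-\theta)^+\Big\}. \tag{2}$$

The minimum is attained at the $(\Gamma+1)$th largest deviation in $I$, or at $0$ if $|I|\le\Gamma$.

In the compact formulation of [2], each demand $i$ sends a unit flow from $s_i$ to $t_i$ by means of binary arc variables. If $y^i_e$ is the sum of its two arc variables on edge $e$, the formulation reads

$$\min\ \sum_{e\in E}c_ex_e \tag{3}$$

$$\text{s.t.}\quad \sum_i d'_iy^i_e+\Gamma\pi_e+\sum_i\pi^i_e\le x_e\qquad\forall\,e\in E \tag{4}$$

$$\pi_e+\pi^i_e\ge\hat d_iy^i_e,\qquad \pi_e,\pi^i_e\ge0\qquad\forall\,e\in E,\ \forall\,i\in[k]. \tag{5}$$

We denote by LP the value of its linear relaxation.

The networks built in Section 3 may have several components, with each demand inside one of them. We tacitly connect the components by bridges of unit cost. No routing uses these bridges, and we ignore them in the analysis.

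### 2.2. The Shortest-Path Bound

Let $\mathrm{dist}_c$ denote the shortest-path distance with respect to $c$. The following observation is elementary.

**Proposition 1.** *On a $\rho$-bounded instance, routing every demand on a shortest path costs at most $(1+\rho)\mathrm{LP}\le(1+\rho)\mathrm{OPT}$.*

**Proof.** By (4), $\mathrm{LP}\ge\sum_id'_i\,\mathrm{dist}_c(s_i,t_i)$. By (1), the shortest-path routing costs at most $\sum_i(d'_i+\hat d_i)\,\mathrm{dist}_c(s_i,t_i)$. ∎

## 3. HARDNESS OF APPROXIMATION

To match Proposition 1, we build networks in which every demand has several designated paths of cost $L$. For a satisfiable formula, these paths can be chosen to overlap almost entirely. For an unsatisfiable formula, any paths of cost $O(L)$, designated or not, are almost disjoint.

We borrow from Andrews [3] the encoding of labels by canonical paths through shared edges, and the use of randomness to avoid short cycles. Large girth is used in a similar way in [6], and counting agreements between projected labels goes back to [8]. A tight factor requires that *almost all* edges of a routing be unshared in the negative case. A deterministic reduction requires that the randomness be confined to an object of constant size.

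### 3.1. Label Cover and Parameters

A Label Cover instance consists of a simple bipartite graph with sides $U$ and $W$, alphabets $\Sigma_U$ and $\Sigma_W$, and a map $\sigma_{uw}:\Sigma_U\to\Sigma_W$ for each edge $uw$. Labels $a_u\in\Sigma_U$ and $\beta_w\in\Sigma_W$ satisfy the edge $uw$ if $\sigma_{uw}(a_u)=\beta_w$. The *value* of the instance is the largest fraction of edges satisfied by one labeling.

We use the following consequence of the PCP theorem [4] and of parallel repetition [16], in the regular form obtained in [8].

*For every $\delta>0$, there are integers $D_U,D_W$, alphabets with $|\Sigma_W|\le|\Sigma_U|$, and a polynomial-time reduction from 3-SAT to Label Cover over these alphabets with the following properties. All vertices of $U$ have degree $D_U$, and all vertices of $W$ have degree $D_W$. Satisfiable formulas give value $1$, and unsatisfiable formulas give value at most $\delta$.*

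Fix a rational $\xi\in(0,1)$ and an integer $C\ge1$. Set

$$M=\lceil8/\xi\rceil,\qquad\delta=\xi/(8M).$$

This determines $D_U,D_W,\Sigma_U,\Sigma_W$. Then set

$$\kappa=D_UD_W,\qquad r=\Big\lceil\frac{\max\{20\kappa|\Sigma_U||\Sigma_W|,\ 2CM\}}{\xi}\Big\rceil,$$

$$K=rD_U,\qquad L=KM+K+1,\qquad g=2CL+2.$$

None of these numbers depends on the formula. We shall use the inequalities

$$K\le L/M\le\xi L/8,\qquad K+1\le\xi L/4,\qquad \frac{CM}{2(K+1)}\le\frac\xi4. \tag{6}$$

### 3.2. A Template of Constant Size

Given positive integers $N$ and $N'$, let $\mathcal A=[\kappa]\times[N]\times\Sigma_U$. A *template* is a family of maps $h_{q,j}:\mathcal A\to[N']$, indexed by $q\in[\kappa]$ and $j\in[r]$.

A template defines a bipartite multigraph $B$ with left nodes $(p,z)\in[\kappa]\times[N]$ and right nodes $(q,j,z')\in[\kappa]\times[r]\times[N']$. For every tuple $(p,z,a,q,j)$, there is one edge joining $(p,z)$ to $(q,j,h_{q,j}(p,z,a))$. Two parallel edges count as a cycle of length two.

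**Lemma 1.** *There are $N,N'$ with $MN'=D_WN$, and a template, such that $B$ has no cycle of length at most $g$ and*

$$\sum_{j=1}^r\big(|A|-|h_{q,j}(A)|\big)\le\frac{2r|A|^2}{N'}+5\kappa|\Sigma_U|N\qquad\forall\,q\in[\kappa],\ \forall\,A\subseteq\mathcal A. \tag{7}$$

**Proof.** Let $N$ be a large multiple of $M$, and let $N'=D_WN/M$. At first, let $z$ range over $[2N]$, and choose all values of all the maps independently and uniformly in $[N']$.

Fix $q$ and $A$, and let $X$ be the left-hand side of (7). Reveal the $r|A|$ relevant values one at a time. Then $X$ counts the values that repeat an earlier value of the same map. Each value does so with conditional probability at most $|A|/N'$. Hence

$$\mathbb E\,2^X\le(1+|A|/N')^{r|A|}\le2^{2r|A|^2/N'}.$$

By Markov's inequality, (7) fails for this pair with probability at most $2^{-5\kappa|\Sigma_U|N}$. There are $\kappa\,2^{2\kappa|\Sigma_U|N}$ pairs $(q,A)$, so some pair fails with probability at most $\kappa8^{-\kappa}\le1/8$.

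A potential cycle of length $2m$ is specified by $m$ left nodes, $m$ right nodes, and a label $a$ for each of its $2m$ edges. Distinct edges correspond to independent random values. The expected number of cycles of length $2m$ is therefore at most

$$(2\kappa N)^m(\kappa rN')^m|\Sigma_U|^{2m}(N')^{-2m}=\big(2\kappa^2r|\Sigma_U|^2M/D_W\big)^m,$$

which does not depend on $N$. For large $N$, with probability at least $1/2$, there are at most $N$ cycles of length at most $g$.

Take an outcome for which this holds and (7) holds for all pairs. For each short cycle, discard one value of $z$ that occurs on it. Keep $N$ of the remaining values and renumber them. All short cycles are destroyed, and (7) is inherited. ∎

The template depends only on $\xi$ and $C$. It can be found by exhaustive search, independently of the formula.

### 3.3. The Network

**3.3.1. Construction.** In the Label Cover graph, each vertex has fewer than $\kappa$ vertices at distance two. We can thus greedily compute a coloring $\chi:U\cup W\to[\kappa]$ in which distinct vertices with a common neighbor have different colors.

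For every $\tau\in W\times\Sigma_W\times[r]\times[N']$, create two new vertices $\tau^-,\tau^+$ and join them by an edge of cost $M$, called the *trunk* $\tau$. For every $i=(u,z)\in U\times[N]$, create a demand with two new terminals $s_i,t_i$. Thus $k=|U|N$.

For a demand $i=(u,z)$ and a label $a\in\Sigma_U$, consider the $K$ trunks

$$\tau(i,a,w,j)=\big(w,\ \sigma_{uw}(a),\ j,\ h_{\chi(w),j}(\chi(u),z,a)\big), \tag{8}$$

where $w$ ranges over the neighbors of $u$ and $j\in[r]$. List them in any order as $\tau_1,\dots,\tau_K$, and add the $K+1$ edges

$$s_i\tau_1^-,\quad\tau_1^+\tau_2^-,\quad\dots,\quad\tau_K^+t_i.$$

These edges have cost 1 and are called *connectors of $i$*. With the $K$ trunks, they form the *canonical path* $P_{i,a}$, of cost $L$.

This completes the network $G$, which is built in polynomial time. Since $|U|D_U=|W|D_W$, we have

$$kK=|W|rD_WN=M|W|rN'. \tag{9}$$

Let $\tilde B$ be the bipartite multigraph on the demands and the trunks that has an edge joining $i$ to $\tau(i,a,w,j)$ for every tuple $(i,a,w,j)$. We map $\tilde B$ to $B$ as follows:

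- the demand $(u,z)$ goes to $(\chi(u),z)$;
- the trunk $(w,\beta,j,z')$ goes to $(\chi(w),j,z')$;
- the edge $((u,z),a,w,j)$ goes to $(\chi(u),z,a,\chi(w),j)$.

This map preserves incidence. By the choice of $\chi$, it is injective on the edges at each node. A cycle of $\tilde B$ therefore maps to a closed walk that never uses the same edge twice in succession, and such a walk contains a cycle. Hence $\tilde B$ has no cycle of length at most $g$.

In particular, $G$ is simple, and the canonical paths of a demand $i$ meet only at $s_i$ and $t_i$. We denote their union by $G_i$.

**3.3.2. Short Paths Are Almost Canonical.** A path of cost $CL$ need not be canonical, because it can bypass a trunk through the paths of another demand. The next lemma shows that it can bypass only a few.

**Lemma 2.** *For every $s_i$–$t_i$ path $P$ with $c(P)\le CL$, there is a label $a$ such that $P$ contains all but at most $CL/(2(K+1))$ of the trunks of $P_{i,a}$.*

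**Proof.** An *ear* of $G_i$ is a path whose two distinct ends lie in $G_i$ and that has no other vertex, and no edge, in $G_i$.

We first show that an ear with at most $CL$ edges joins the two ends of one trunk of $G_i$. All edges at $s_i$ and $t_i$ belong to $G_i$, so the ends of the ear lie on trunks $\tau$ and $\tau'$ of $G_i$. Send each trunk end to its trunk, and each terminal to its demand. Every edge of the ear is a trunk or a connector of a demand other than $i$. The images of its ends are therefore at distance at most two in $\tilde B-i$. Thus $\tau$ and $\tau'$ are at distance at most $2CL$ in $\tilde B-i$. If they were distinct, adding $i$ would give a cycle of length at most $g$. Hence $\tau=\tau'$.

Now let $Z$ be either an $s_i$–$t_i$ path with at most $CL$ edges, or a cycle with at most $CL+1$ edges that contains a connector of $i$. The edges of $Z$ outside $G_i$ form ears with at most $CL$ edges each. Replace each ear by the trunk joining its ends. Note that $Z$ contains neither this trunk nor a second ear with the same ends, since otherwise $Z$ would be a cycle without connectors of $i$. The result is thus an $s_i$–$t_i$ path, or a cycle, of $G_i$, and it has the same connectors of $i$ as $Z$.

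Every cycle of $G_i$ has $2(K+1)$ connectors. Every cycle of $G$ contains a connector of some demand, because the trunks form a matching. Applying the preceding paragraph to that demand, we see that every cycle of $G$ with at most $CL+1$ edges has at least $2(K+1)$ connectors.

Finally take $Z=P$, which has at most $CL$ edges. The replacement turns $P$ into a canonical path $P_{i,a}$. Each trunk of $P_{i,a}$ missing from $P$ forms, with its ear, a cycle with at most $CL+1$ edges. That ear therefore has at least $2(K+1)$ edges. The ears are edge-disjoint, and the bound follows. ∎

**3.3.3. Sharing of Edges.** We can now relate the value of the Label Cover instance to the cost of a union of paths.

**Lemma 3.** *(a) If the value is $1$, there is a routing on canonical paths with $c(\bigcup_iP_i)\le\xi kL$.*

*(b) If the value is at most $\delta$, then for every set $J$ of demands and all $s_i$–$t_i$ paths $P_i$, $i\in J$, of cost at most $CL$,*

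$$c\Big(\bigcup_{i\in J}P_i\Big)\ge(|J|-\xi k)L.$$

**Proof.** (a) Take labels $a_u,\beta_w$ that satisfy all edges, and route $i=(u,z)$ on $P_{i,a_u}$. Only trunks of the form $(w,\beta_w,j,z')$ are used. By (9), their total cost is at most $kK$. The connectors used cost $k(K+1)$. The sum is at most $\xi kL$ by (6).

(b) For $i\in J$, let $a_i$ be the label given by Lemma 2. For $i\notin J$, choose $a_i$ arbitrarily. For $w\in W$ and $\beta\in\Sigma_W$, let

$$A_{w,\beta}=\big\{(\chi(u),z,a_{(u,z)}):\ u\text{ adjacent to }w,\ z\in[N],\ \sigma_{uw}(a_{(u,z)})=\beta\big\}.$$

The neighbors of $w$ have distinct colors, so the numbers $\psi_w(\beta)=|A_{w,\beta}|/(D_WN)$ sum to 1 over $\beta$.

Consider the following random labeling, with all choices independent. Each $u$ receives $a_{(u,z)}$ for a uniform $z$, and each $w$ receives $\beta$ with probability $\psi_w(\beta)$. The expected fraction of satisfied edges is $|W|^{-1}\sum_{w,\beta}\psi_w(\beta)^2$. Therefore

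$$\sum_{w,\beta}\psi_w(\beta)^2\le\delta|W|. \tag{10}$$

By (8), the $k$ canonical paths $P_{i,a_i}$ contain exactly $\sum_{w,\beta,j}|h_{\chi(w),j}(A_{w,\beta})|$ distinct trunks. Also $\sum_{w,\beta,j}|A_{w,\beta}|=kK$. By (7), (9), and (10), the number of distinct trunks falls short of $kK$ by at most

$$\sum_{w,\beta}\Big(\frac{2r|A_{w,\beta}|^2}{N'}+5\kappa|\Sigma_U|N\Big)\le kK\Big(2M\delta+\frac{5\kappa|\Sigma_U||\Sigma_W|}{rD_W}\Big)\le\frac{\xi kK}2.$$

Removing the demands outside $J$ loses at most $K$ trunks per demand. Passing from $P_{i,a_i}$ to $P_i$ loses at most the number of trunks given in Lemma 2. Since each trunk costs $M$,

$$c\Big(\bigcup_{i\in J}P_i\Big)\ge M\Big(|J|K-\frac{\xi kK}2-\frac{kCL}{2(K+1)}\Big)\ge|J|L-\frac{\xi kL}4-\frac{\xi kL}2-\frac{\xi kL}4.$$

The last inequality uses $KM=L-(K+1)$ and (6). ∎

### 3.4. The Approximation Threshold

We can now prove the main result.

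**Proposition 2.** *Fix a rational $\rho>0$ and $0<\varepsilon<\rho$. It is NP-hard to approximate the optimal value of* Rob-G *within a factor $1+\rho-\varepsilon$, even on graphs of maximum degree three with unit costs and with $d'_i=1$, $\hat d_i=\rho$ for all $i$. This holds*

*(i) for every fixed budget $\Gamma\ge1$, and*

*(ii) for every fixed $\eta\in(0,1)$, on instances with $\Gamma\ge k^{1-\eta}$.*

*In particular, unless P = NP, the infimum of the factors achievable in polynomial time on $\rho$-bounded instances is $1+\rho$. It equals $2$ in the model of* [2].

**Proof.** Take $C=\lceil1+\rho\rceil$ and a small $\xi$. Give all demands of the network $G$ the values $d'_i=1$ and $\hat d_i=\rho$.

*Budget one.* For $\Gamma=1$, the cost (1) equals

$$\sum_ic(P_i)+\rho\,c\Big(\bigcup_iP_i\Big). \tag{11}$$

If the formula is satisfiable, Lemma 3(a) gives $\mathrm{OPT}\le(1+\rho\xi)kL$.

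Otherwise, consider any routing and let $J=\{i:c(P_i)\le CL\}$. Each path outside $J$ costs more than $(1+\rho)L$. Moreover, $\sum_{i\in J}c(P_i)\ge c(\bigcup_{i\in J}P_i)$. By Lemma 3(b), the cost (11) is at least

$$(1+\rho)(k-|J|)L+(1+\rho)(|J|-\xi k)L=(1+\rho)(1-\xi)kL. \tag{12}$$

*Larger budgets.* Replace each demand by $\Gamma$ copies, and use the budget $\Gamma$. We claim that this multiplies the optimum by exactly $\Gamma$. Copying an optimal routing gives the upper bound.

For the lower bound, split the copies into $\Gamma$ groups, each containing one copy of every demand. If $m_l$ paths of group $l$ use an edge, then

$$\min\Big\{\sum_lm_l,\ \Gamma\Big\}\ge\sum_l\min\{m_l,1\}.$$

The cost is therefore at least the sum of the costs (11) of the groups, which proves the claim.

The new instance has $k'=k\Gamma$ demands. For (ii), take $\Gamma=k^{\lceil1/\eta\rceil}$. Its size is then still polynomial, and $\Gamma\ge(k')^{1-\eta}$.

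*Unit costs and degree three.* Replace each vertex $v$ by a path of unit-cost edges. This path has one node for each edge incident to $v$, and one node for each occurrence of $v$ as a terminal. Let $m$ be the total number of edges on these paths. Replace each original edge $e$ by a path of $Tc_e$ unit-cost edges between the two corresponding nodes, where $T=\lceil(1+\rho)k'm/\xi\rceil$. The new graph has polynomial size and maximum degree three, and all its terminals are distinct.

Let $\mathrm{OPT}'$ be its optimum. A routing in the new graph projects to walks in $G$, which can be shortened to paths, so $\mathrm{OPT}'\ge T\cdot\mathrm{OPT}$. Conversely, lifting a routing from $G$ gives

$$\mathrm{OPT}'\le T\cdot\mathrm{OPT}+(1+\rho)k'm\le(1+\xi)T\cdot\mathrm{OPT},$$

because $\mathrm{OPT}\ge1$.

The bounds for unsatisfiable and satisfiable formulas thus differ by the factor

$$\frac{(1+\rho)(1-\xi)}{(1+\rho\xi)(1+\xi)},$$

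which exceeds $1+\rho-\varepsilon$ for small $\xi$. The last assertion follows from Proposition 1. ∎

### 3.5. Lower Bounds and Other Cost Functions

Proposition 2 implies that, unless P = NP, no relaxation solvable in polynomial time has a worst-case gap below $1+\rho$ on $\rho$-bounded instances. For the compact formulation, no complexity assumption is needed.

**Proposition 3.** *For every rational $\rho>0$ and every fixed $\Gamma\ge1$, the supremum of $\mathrm{OPT}/\mathrm{LP}$ over $\rho$-bounded instances is $1+\rho$.*

**Proof.** Proposition 1 gives the upper bound. For the lower bound, build the network of Section 3.3 from an unsatisfiable formula, with $C=\lceil1+\rho\rceil$, $d'_i=1$, and $\hat d_i=\rho$. The cost (1) is nondecreasing in $\Gamma$, so (12) gives $\mathrm{OPT}\ge(1+\rho)(1-\xi)kL$.

Split each demand evenly over its $|\Sigma_U|$ canonical paths. These are edge-disjoint, so $y^i_e\le1/|\Sigma_U|$ for all $i$ and $e$. We may therefore take $\pi^i_e=0$, and $\pi_e=\rho/|\Sigma_U|$ on all trunks and connectors. By (9) and (6), the total cost of the trunks and connectors is

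$$|\Sigma_W|kK+|\Sigma_U|k(K+1)\le|\Sigma_U|\,\xi kL.$$

Hence $\mathrm{LP}\le(1+\Gamma\rho\xi)kL$. Letting $\xi$ tend to zero completes the proof. ∎

The reduction also applies when an edge used by $x$ paths costs $c_ef(x)$ for a concave function $f$.

**Proposition 4.** *Let $f$ be a fixed nondecreasing concave function on $[0,\infty)$ with $f(0)=0$. Suppose that $f_\infty=\lim_{x\to\infty}f(x)/x$ satisfies $0<f_\infty<f(1)$. For the problem of minimizing $\sum_ec_ef(|I_e|)$, shortest-path routing is within a factor $f(1)/f_\infty$ of the optimum, and achieving any smaller constant factor is NP-hard.*

**Proof.** The first claim holds because $f_\infty x\le f(x)\le f(1)x$ for all integers $x\ge0$.

Let $\rho=f(1)/f_\infty-1$, and use the network of Section 3.3 with $C=\lceil1+\rho\rceil$. By concavity, $f(x)\ge f_\infty(x+\rho)$ for $x\ge1$. For an unsatisfiable formula, (12) then shows that every routing costs at least $f(1)(1-\xi)kL$.

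For every $\eta>0$, there is a constant $f_\eta\ge0$ such that $f(x)\le(f_\infty+\eta)x+f_\eta$ for all $x$. For a satisfiable formula, Lemma 3(a) then gives a routing of cost at most $(f_\infty+\eta+f_\eta\xi)kL$. It remains to choose first $\eta$ and then $\xi$ small enough. ∎

For example, if the demand vector lies in a Euclidean ball of radius $\rho$ around the all-ones vector, then $f(x)=x+\rho\sqrt x$, and the threshold is again $1+\rho$.

## 4. AN APPROXIMATION SCHEME FOR LARGE BUDGETS

Throughout this section, $\gamma,\varepsilon\in(0,1]$ are fixed rationals and $\Gamma\ge\gamma k$. A *constant* is a number that depends only on $\gamma$ and $\varepsilon$. The notation is independent of that of Section 3.

We search for the thresholds $\pi_e$ of (3)–(5), from which a routing is obtained by shortest-path computations. We show that good thresholds are determined by a constant number of nearly shortest paths. The union of such paths has small separators, which makes dynamic programming possible.

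### 4.1. Thresholds and Profiles

Contract all edges of cost zero, so that $c>0$. Parallel edges may appear, and they do no harm.

Next replace each $d'_i$ by $d'_i+\varepsilon\gamma\hat d_i$. Since $\Gamma\ge\gamma k$, we have $\mathrm{top}_\Gamma(I)\ge\gamma\sum_{i\in I}\hat d_i$ for every $I$. The replacement therefore multiplies the cost of each routing by a factor between 1 and $1+\varepsilon$. From now on we work with the modified instance, in which $d'_i>0$ and $\hat d_i\le d'_i/(\varepsilon\gamma)$.

Let $\ell_i(\theta)=d'_i+(\hat d_i-\theta)^+$. For a vector $\pi\in\mathbb R_+^E$ and a positive function $\varphi$, let $\mathrm{dist}_{\varphi,\pi}$ be the shortest-path distance for the lengths $c_e\varphi(\pi_e)$. Write $c\cdot\pi=\sum_ec_e\pi_e$, and define

$$\Phi(\pi)=\Gamma\,c\cdot\pi+\sum_i\mathrm{dist}_{\ell_i,\pi}(s_i,t_i). \tag{13}$$

By (2), the shortest paths in (13) form a routing of cost at most $\Phi(\pi)$.

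Number the demands so that $\hat d_1\ge\dots\ge\hat d_k$. Let $q=\lfloor\varepsilon\Gamma\rfloor+1$, and let $\Theta$ consist of $0$ and the values $\hat d_i$ for which $i$ is a multiple of $q$. Then $|\Theta|\le1+1/(\varepsilon\gamma)$.

**Lemma 4.** $\min_{\pi\in\Theta^E}\Phi(\pi)\le(1+\varepsilon)\mathrm{OPT}$.

**Proof.** Fix $I\subseteq[k]$, and let $\theta^*$ be the minimizer described after (2). At most $\Gamma$ deviations in $I$ exceed $\theta^*$, and $\Gamma\theta^*\le\mathrm{top}_\Gamma(I)$.

Let $\theta$ be the largest element of $\Theta$ with $\theta\le\theta^*$. The indices $i$ with $\theta<\hat d_i\le\theta^*$ are consecutive and include no multiple of $q$, so there are at most $\varepsilon\Gamma$ of them. Replacing $\theta^*$ by $\theta$ thus increases the expression in (2) by at most

$$(\theta^*-\theta)\big(|\{i\in I:\hat d_i>\theta\}|-\Gamma\big)\le\varepsilon\Gamma\theta^*\le\varepsilon\,\mathrm{top}_\Gamma(I).$$

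Apply this to every set $I_e$ of an optimal routing. ∎

For $\theta\in\Theta$, let $\varphi_i(\theta)$ be $\ell_i(\theta)/d'_i$ rounded up to a power of $1+\varepsilon$. We call $\varphi_i$ the *profile* of demand $i$. It is nonincreasing, and with $\lambda=\lceil(1+\varepsilon)(1+1/(\varepsilon\gamma))\rceil$ it satisfies

$$1\le\varphi_i\le\lambda,\qquad\ell_i\le d'_i\varphi_i\le(1+\varepsilon)\ell_i. \tag{14}$$

The number of distinct profiles is at most the constant $\nu=(1+\lfloor\log_{1+\varepsilon}\lambda\rfloor)^{1+\lfloor1/(\varepsilon\gamma)\rfloor}$. We set

$$\alpha=\varepsilon\gamma,\qquad p=\big\lceil\nu\,(16/\alpha^3)^2\big\rceil,\qquad b=p(4\lambda+2),\qquad\omega=b^2+p.$$

### 4.2. The Algorithm

Let $\mathcal D$ consist of the numbers $(1+\varepsilon)^j\min_id'_i$ for $j=0,1,\dots$, up to the first one that is at least $\sum_id'_i$. A *request* is a tuple $(\varphi,D,x,y)$, where $\varphi$ is a profile, $D\in\mathcal D$, and $x,y\in V$. A *state* is a multiset $\mathcal R$ of at most $\omega$ requests. For $\pi\in\Theta^E$, define

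$$\Psi(\pi,\mathcal R)=\Gamma\,c\cdot\pi+\sum_{(\varphi,D,x,y)\in\mathcal R}D\,\mathrm{dist}_{\varphi,\pi}(x,y).$$

The algorithm has three steps:

1. Let $\mathcal F_1$ be the set of vectors in $\Theta^E$ with at most one nonzero entry.
2. For $t=2,\dots,|E|$, obtain $\mathcal F_t$ from $\mathcal F_{t-1}$ by adding one vector for each state $\mathcal R$. This vector minimizes $\Psi(\cdot,\mathcal R)$ among the coordinatewise maxima $\max\{\pi^1,\pi^2\}$ with $\pi^1,\pi^2\in\mathcal F_{t-1}$.
3. Choose $\pi\in\mathcal F_{|E|}$ minimizing $\Phi$, and return the shortest paths in (13).

There are polynomially many states, and each round adds at most one vector per state. The running time is therefore polynomial.

### 4.3. Analysis

**4.3.1. Hitting the Heavy Paths.** Families of unique shortest paths have small hitting sets because their VC-dimension is bounded [1]. We prove the version that we need directly.

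**Lemma 5.** *Let $\mu\ge0$ be edge weights, and let $\mathcal P$ be a family of paths such that the common edges of any two form a (possibly empty) subpath. There is a set $X$ of at most $8/\alpha^3$ edges such that every path of $\mathcal P$ without an edge of $X$ has weight at most $\alpha\mu(E)$.*

**Proof.** We may assume $\mu(E)=1$. As long as possible, select a path of $\mathcal P$ that has weight more than $\alpha/2$ outside the paths already selected. Fewer than $2/\alpha$ paths are selected.

Scan each selected path, and mark the current edge whenever the weight accumulated since the previous mark exceeds $\alpha^2/4$. Let $X$ be the set of marked edges. Then $|X|\le(2/\alpha)(4/\alpha^2)$, and every subpath of a selected path with weight more than $\alpha^2/4$ contains a marked edge.

A path of $\mathcal P$ with weight more than $\alpha$ has weight more than $\alpha/2$ inside the union of the selected paths. It therefore shares with one of them a subpath of weight more than $\alpha^2/4$, and so it meets $X$. ∎

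**4.3.2. Separators for Nearly Shortest Paths.** Call a path $R$ *$\lambda$-straight* if, for any two of its vertices $x,y$, the subpath between them costs at most $\lambda\,\mathrm{dist}_c(x,y)$. Given a list of paths and a set $Y\subseteq E$, a *switch* is a pair of consecutive edges on one of the paths, exactly one of which is in $Y$. Switches on different paths of the list are counted separately.

The next proof adapts the smallest-ball argument for geometric separators; see [13].

**Lemma 6.** *Consider at most $p$ paths, all $\lambda$-straight. Let $Z$ be a multiset of their edges with $|Z|>b^2$ and all multiplicities at most $p$. There is a set $Y\subseteq E$ with at most $b$ switches such that both $Y$ and $E\setminus Y$ contain at least $|Z|/b$ elements of $Z$.*

**Proof.** For distinct edges $e,e'$, let

$$\Delta(e,e')=\tfrac12(c_e+c_{e'})+\min_{x\in e,\ x'\in e'}\mathrm{dist}_c(x,x'),$$

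and let $\Delta(e,e)=0$. This is a metric on $E$, namely the distance between midpoints.

Define the *span* between two edges of a path as the sum of $\Delta$ over the consecutive pairs from one to the other. On a $\lambda$-straight path, the span between $e$ and $e'$ is at most $\lambda\Delta(e,e')$. Indeed, it is at most $(c_e+c_{e'})/2$ plus the cost of the subpath between the two vertices attaining the minimum above.

Let $B(e,t)$ be the closed ball of center $e$ and radius $t$. Choose $e_0$ and $t$ so that $B(e_0,t)$ contains at least $|Z|/b$ elements of $Z$, with $t$ as small as possible. Since $|Z|/b>b\ge p$, we have $t>0$.

On each path that meets $B(e_0,2t)$, consider the portion from its first to its last edge in this ball. The portion has span at most $4\lambda t$. Scan it, and start a new group of edges whenever the span from the first edge of the current group reaches $t$. This gives at most $4\lambda+1$ groups. Each group lies in a ball of radius less than $t$, and hence contains fewer than $|Z|/b$ elements of $Z$. Consequently, $B(e_0,2t)$ contains at most $p(4\lambda+1)|Z|/b\le(1-1/b)|Z|$ elements of $Z$.

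Let $Y=B(e_0,t')$, with $t'$ uniform in $[t,2t]$. Both $Y$ and its complement always contain at least $|Z|/b$ elements of $Z$. A consecutive pair $(e,e')$ within one of the portions is a switch with probability at most $\Delta(e,e')/t$. On each path, at most two other pairs can be switches, namely those at the two ends of its portion. The expected number of switches is thus at most $p(4\lambda+2)=b$, so some radius $t'$ works. ∎

**4.3.3. Correctness of the Dynamic Program.** As in algorithms for Steiner problems whose optimal solutions have small treewidth [9], we decompose the solution rather than the graph.

**Lemma 7.** *Let $\pi^*\in\Theta^E$, and let $\mathcal R=\{(\varphi^l,D_l,x_l,y_l)\}_l$ consist of at most $p$ requests with $x_l\ne y_l$. Let $R_l$ be a shortest $x_l$–$y_l$ path for the lengths $c_e\varphi^l(\pi^*_e)$. Then some $\pi\in\mathcal F_{|E|}$ satisfies*

$$\Psi(\pi,\mathcal R)\le\Gamma\,c\cdot\pi^*+\sum_lD_l\sum_{e\in R_l}c_e\varphi^l(\pi^*_e).$$

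**Proof.** If $\mathcal R$ is empty, take $\pi=0$. Otherwise let $H$ be the set of edges of the paths $R_l$, and orient each $R_l$ from $x_l$ to $y_l$. By (14), these paths are $\lambda$-straight.

For $F\subseteq H$, a *segment* of $F$ is a maximal subpath of some $R_l$ that has at least one edge and has all its edges in $F$. Segments with different indices $l$ are regarded as distinct. A segment of $R_l$ from $x$ to $y$ gives the request $(\varphi^l,D_l,x,y)$. Let $\mathcal R(F)$ be the multiset of these requests, and let $s(F)=|\mathcal R(F)|$. Define the additive set function

$$v(F)=\sum_{e\in F}c_e\Big(\Gamma\pi^*_e+\sum_{l:\,e\in R_l}D_l\varphi^l(\pi^*_e)\Big).$$

We prove by induction on $|F|$ that, if $F$ is nonempty and $s(F)\le\omega$, then some $\pi\in\mathcal F_{|F|}$ satisfies $\Psi(\pi,\mathcal R(F))\le v(F)$. The lemma follows by taking $F=H$.

If $F=\{e\}$, take the vector that equals $\pi^*_e$ on $e$ and zero elsewhere.

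If $|F|\ge2$, we partition $F$ into nonempty sets $F_1,F_2$ with $s(F_1),s(F_2)\le\omega$. There are two cases.

- If $s(F)\le b^2$, let $F_1$ be a single edge of $F$. Then $s(F_1)\le p$ and $s(F_2)\le s(F)+p\le\omega$.
- If $s(F)>b^2$, apply Lemma 6 to the multiset $Z$ of first edges of the segments of $F$. Let $F_1=F\cap Y$ and $F_2=F\setminus Y$, both of which are nonempty. A segment of $F_1$ or $F_2$ starts either where a segment of $F$ starts or at a switch. Hence each of the two sets has at most $(1-1/b)s(F)+b\le s(F)$ segments.

Let $\pi^1,\pi^2\in\mathcal F_{|F|-1}$ be the vectors given by induction for $F_1$ and $F_2$, and let $\pi=\max\{\pi^1,\pi^2\}$. We have $c\cdot\pi\le c\cdot\pi^1+c\cdot\pi^2$. Since profiles are nonincreasing, no distance under $\pi$ is larger than under $\pi^1$ or $\pi^2$. Finally, the segments of $F_1$ and $F_2$ partition those of $F$. The triangle inequality gives

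$$\Psi(\pi,\mathcal R(F))\le\Psi(\pi^1,\mathcal R(F_1))+\Psi(\pi^2,\mathcal R(F_2))\le v(F).$$

In round $|F|$, Step 2 adds a vector at least as good as $\pi$ for the state $\mathcal R(F)$. ∎

**4.3.4. The Approximation Guarantee.** It remains to replace the $k$ demands by at most $p$ requests.

**Proposition 5.** *For every fixed $\gamma>0$,* Rob-G *restricted to instances with $\Gamma\ge\gamma k$ has a deterministic polynomial-time approximation scheme. Nominal demands and deviations may be arbitrary nonnegative rationals.*

**Proof.** We may assume that $\gamma$ is rational and at most 1. Let $\pi^*$ minimize $\Phi$ over $\Theta^E$.

For each profile $\varphi$, consider the lengths $c_e\varphi(\pi^*_e)$, and break ties by a small generic perturbation so that shortest paths are unique. Let $\mathcal P_\varphi$ be the family of these shortest paths. It is closed under taking subpaths, and the common edges of any two of its members form a subpath. Let $P_i\in\mathcal P_{\varphi_i}$ join $s_i$ to $t_i$. By (14),

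$$\tilde\Phi:=\Gamma\,c\cdot\pi^*+\sum_id'_i\sum_{e\in P_i}c_e\varphi_i(\pi^*_e)\le(1+\varepsilon)\Phi(\pi^*). \tag{15}$$

Apply Lemma 5 to each family $\mathcal P_\varphi$, with weights $\mu_e=c_e\pi^*_e$, to obtain a set $X_\varphi$. The *core* of $P_i$ is its smallest subpath containing all its edges in $X_{\varphi_i}$; it is empty if there are none. Let $O_i$ be the set of edges of $P_i$ outside the core. This set consists of at most two paths of $\mathcal P_{\varphi_i}$, both avoiding $X_{\varphi_i}$. Since $k\alpha\le\varepsilon\Gamma$,

$$\sum_i\mu(O_i)\le2k\alpha\,\mu(E)\le2\varepsilon\Gamma\,c\cdot\pi^*\le2\varepsilon\tilde\Phi. \tag{16}$$

A nonempty core is determined by the profile $\varphi$ and by its two ends, which are ends of edges of $X_\varphi$. Grouping the demands with nonempty cores by profile and core therefore gives at most $p$ groups. Let group $l$ have profile $\varphi^l$ and core $R_l$, with ends $x_l,y_l$. Let $D_l\in\mathcal D$ be the total nominal demand of the group, rounded up by a factor of at most $1+\varepsilon$. Let $\mathcal R$ be the resulting multiset of requests, and let $\pi$ be the vector given by Lemma 7.

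To bound $\Phi(\pi)$, send each demand $i$ along $O_i$ as before, but replace its core by a shortest path between the same ends for the lengths $c_e\varphi_i(\pi_e)$. On the edges of $O_i$, we use

$$\ell_i(\pi_e)\le\ell_i(0)\le\ell_i(\pi^*_e)+\pi^*_e\le d'_i\varphi_i(\pi^*_e)+\pi^*_e.$$

By (14), Lemma 7, and (16),

$$\Phi(\pi)\le\Psi(\pi,\mathcal R)+\sum_i\sum_{e\in O_i}c_e\big(d'_i\varphi_i(\pi^*_e)+\pi^*_e\big)\le(1+\varepsilon)\tilde\Phi+2\varepsilon\tilde\Phi.$$

The returned routing costs at most $\Phi(\pi)$. Inequality (15), Lemma 4, and the initial change of the nominal demands each contribute a further factor $1+\varepsilon$. The routing is therefore within a factor $(1+3\varepsilon)(1+\varepsilon)^3$ of the optimum of the original instance. This factor tends to 1 as $\varepsilon$ tends to zero. ∎

## 5. CONCLUDING REMARKS

The approximability of robust VPN provisioning depends sharply on the budget. On $\rho$-bounded instances with a fixed budget, or with budgets of order $k^{1-\eta}$, no polynomial-time algorithm improves on the factor $1+\rho$ of shortest-path routing by a constant, unless P = NP. With a budget of at least $\gamma k$, every factor above 1 is achievable.

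Three questions remain. First, our results do not cover budgets that are $o(k)$ but at least $k^{1-o(1)}$. Second, we do not know whether Proposition 5 can be achieved with a running time whose exponent is independent of $\varepsilon$. Third, the reduction uses many unrelated terminal pairs and graphs without short cycles, so it does not determine the threshold for demands with a common terminal or for planar backbones.

## REFERENCES

[1] I. Abraham, D. Delling, A. Fiat, A.V. Goldberg, and R.F. Werneck, "VC-dimension and shortest path algorithms," Proc ICALP, 2011, pp. 690–699.

[2] A. Altın, E. Amaldi, P. Belotti, and M.Ç. Pınar, Provisioning virtual private networks under traffic uncertainty, Networks 49 (2007), 100–115.

[3] M. Andrews, "Hardness of buy-at-bulk network design," Proc IEEE FOCS, 2004, pp. 115–124.

[4] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, Proof verification and the hardness of approximation problems, J ACM 45 (1998), 501–555.

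[5] D. Bertsimas and M. Sim, Robust discrete optimization and network flows, Math Program 98 (2003), 49–71.

[6] M. Dinitz, G. Kortsarz, and R. Raz, Label cover instances with large girth and the hardness of approximating basic $k$-spanner, ACM Trans Algorithms 12 (2016).

[7] F. Eisenbrand, F. Grandoni, T. Rothvoß, and G. Schäfer, Connected facility location via random facility sampling and core detouring, J Comput System Sci 76 (2010), 709–726.

[8] U. Feige, A threshold of $\ln n$ for approximating set cover, J ACM 45 (1998), 634–652.

[9] A.E. Feldmann and D. Marx, "The complexity landscape of fixed-parameter directed Steiner network problems," Proc ICALP, 2016.

[10] I. Gholami and M. Hajiaghayi, Nonuniform buy-at-bulk network design: Tight approximation and LP integrality gap, arXiv:2611.06894, 2026.

[11] N. Goyal, N. Olver, and F.B. Shepherd, Dynamic vs. oblivious routing in network design, Algorithmica 61 (2011), 161–173.

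[12] N. Goyal, N. Olver, and F.B. Shepherd, The VPN conjecture is true, J ACM 60 (2013).

[13] S. Har-Peled, A simple proof of the existence of a planar separator, arXiv:1105.0103, 2011.

[14] A. Kumar, A. Gupta, and T. Roughgarden, "A constant-factor approximation algorithm for the multicommodity rent-or-buy problem," Proc IEEE FOCS, 2002, pp. 333–342.

[15] N. Olver and F.B. Shepherd, Approximability of robust network design, Math Oper Res 39 (2014), 561–572.

[16] R. Raz, A parallel repetition theorem, SIAM J Comput 27 (1998), 763–803.
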